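\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[ruled,vlined]{algorithm2e}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\eps}{\epsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dtv}{d_{\mathrm{TV}}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\inner}[1]{\langle #1\rangle}

\title{Robust Learning of Fixed-Structure Logistic Bayesian Networks\\ Is NP-Hard, Even with Arbitrarily Weak Interactions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cheng and Lin learn a balanced Bayesian network on a known graph from $\eps$-corrupted samples, in nearly-linear time and with error independent of the number of variables $d$. Their guarantee degrades exponentially with the in-degree $k$. We study how far this can be improved for logistic networks, the standard succinct model for nodes with many parents.

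We prove that the dependence on $k$ cannot be removed. It is NP-hard to find a logistic network within total variation distance $1-\eps$ of the truth, even for $\eps=2^{-(\log d)^{0.99}}$. This holds when the graph is known and has four layers, all variables are observed, and all conditional probabilities lie in $[0.49,0.51]$. Undirected models with equally weak interactions are known to be robustly learnable with error $O(\eps\log(1/\eps))$. We also prove an unconditional statistical query lower bound that allows arbitrary hypotheses.

On the positive side, we extend the reduction of Cheng and Lin to weakly interacting logistic networks and obtain error $O(k^2\sqrt\eps)$. Thus the corruption rate that efficient algorithms can tolerate is at least $\Omega(k^{-4})$, and is below $2^{-(\log k)^{0.99}}$ unless $\mathsf{NP}\subseteq\mathsf{BPP}$.
\end{abstract}

\section{Introduction}

A fully observed Bayesian network on a known graph is easy to learn from clean data, because each node can be fitted separately. Outliers make this approach fail, as the errors of the nodes accumulate. We use the following standard model of outliers.

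\begin{definition}[$\eps$-Corruption]\label{def:adv}
Draw $N$ independent samples from a distribution $P$. An adversary who knows $P$, the samples, and the algorithm may overwrite up to $\eps N$ of them. We call the result an $\eps$-corrupted set of samples from $P$.
\end{definition}

Cheng, Diakonikolas, Kane, and Stewart~\cite{CDKS18} showed that efficient algorithms can avoid this accumulation. Cheng and Lin~\cite{CL21} then reduced the problem to robust mean estimation. They obtained total variation error $O(\eps\sqrt{\log(1/\eps)/(\alpha c)})$ in nearly-linear time from $\tilde O(m/\eps^2)$ samples, provided that $\alpha=\tilde\Omega(\eps^{2/3}c^{-1/3})$. Here $m$ is the size of the conditional probability table, all its entries lie in $[c,1-c]$, and $\alpha$ is the probability of the rarest parental configuration. They ask whether the dependence on $\alpha$ and $c$ can be removed.

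A single node with $k$ parents forces $m\ge 2^k$ and $\alpha\le 2^{-k}$. The result then needs exponentially many samples and an exponentially small $\eps$. For this reason, nodes with many parents are usually described by a logistic function instead of a table~\cite{Nea92}.

\begin{definition}[Logistic Bayesian Network]
Let $H$ be a directed acyclic graph on $[d]$, numbered topologically. A distribution on $\{\pm1\}^d$ is a logistic network on $H$ if, for every $i$,
\[
\E[X_i\mid X_1,\dots,X_{i-1}]=\tanh\Bigl(h_i+\sum_{j\in \mathrm{Parents}(i)}W_{ij}X_j\Bigr).
\]
It has width $\lambda$ if $|h_i|+\sum_j|W_{ij}|\le\lambda$ for every $i$.
\end{definition}

At small width, this class appears to be benign. It is $c$-balanced with $c=(1-\lambda)/2$, so every configuration of every $t$ variables has probability at least $c^t$. Without outliers it is learned by logistic regression. With outliers, minimum-distance estimation over a grid of parameters~\cite{DL01} has error $O(\eps)$ from polynomially many samples, though it takes exponential time. Its undirected counterpart, the Ising model of small width, can be robustly learned in polynomial time with error $O(\eps\log(1/\eps))$ on every graph~\cite{DKSS21}. This leads to the following question:

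\begin{quote}\em
Does the dimension-independent guarantee of Cheng and Lin extend to logistic networks of large in-degree, at least when the interactions are weak?
\end{quote}

\subsection{Our Results and Contributions}

The answer is no, at every positive width.

\begin{theorem}[informal statement]\label{thm:informal}
Fix $\lambda,\gamma\in(0,1)$ and let $\eps=2^{-(\log d)^{1-\gamma}}$. Suppose we are given a four-layer graph $H$ and an $\eps$-corrupted set of samples from a logistic network $P$ of width $\lambda$ on $H$. Unless $\mathsf{NP}\subseteq\mathsf{BPP}$, no polynomial-time algorithm can find a logistic network $Q$ on $H$ with $\dtv(P,Q)\le 1-\eps$.
\end{theorem}

Theorem~\ref{thm:main} is the formal version. The algorithm may use any polynomial number of samples, and $Q$ may have any width. The gap is essentially the largest possible: the samples determine $P$ up to error $O(\eps)$, while efficient algorithms cannot guarantee an overlap of $\eps$ with $P$.

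The exponential dependence on the in-degree can nevertheless be reduced to a polynomial one.

\begin{theorem}\label{thm:alg}
Let $P$ be a logistic network of width $1/3$ on a known graph $H$ of in-degree at most $k$, where $k\ge1$. Given an $\eps$-corrupted set of $N=\Omega(d\log d/\eps)$ samples, we can compute in time $\tilde O(Ndk^3)$ a logistic network $Q$ on $H$ such that $\dtv(P,Q)=O(k^2\sqrt\eps)$ with probability at least $9/10$.
\end{theorem}

In these networks $k=\Theta(\log(1/\alpha))$. So the dependence on $1/\alpha$ can be made polylogarithmic, but no $\poly(d)$-time algorithm can eliminate it. Theorem~\ref{thm:alg} also shows that Theorem~\ref{thm:informal} is false for $\eps=o(d^{-4})$. Under the Sliding Scale Conjecture~\cite{BGLR93}, our proof gives hardness for $\eps=d^{-\Omega(1)}$, and the tolerable corruption rate is then $k^{-\Theta(1)}$.

Like~\cite{CL21}, Theorem~\ref{thm:informal} concerns algorithms that output a member of the model class. For statistical query (SQ) algorithms, we need neither this restriction nor a complexity assumption.

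\begin{theorem}\label{thm:sq}
For every $\lambda\in(0,1]$ and $D\ge1$ there are $a>0$ and arbitrarily large three-layer graphs for which the following holds with $\eps=d^{-a}$. Consider an algorithm that makes $d^D$ queries of tolerance $d^{-D}$ to a distribution within distance $\eps$ of a logistic network $P$ of width $\lambda$, and outputs any distribution $Q$. On some input, $\dtv(P,Q)>1-\eps$ with probability $1-o(1)$.
\end{theorem}

\paragraph{Our Contributions.}
Computational lower bounds in robust statistics usually assume a restricted model, an average-case conjecture, or the small-set expansion hypothesis. Theorem~\ref{thm:informal} assumes only $\mathsf{NP}\not\subseteq\mathsf{BPP}$, and applies to a standard parametric family in which every variable is almost a fair coin given the earlier ones. It also separates directed from undirected graphical models. A bound on the total weight into each node suffices for robust learning of Ising models, whereas no such bound suffices for Bayesian networks.

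Our lower bounds concern time polynomial in the size of the logistic description. They do not address algorithms that may take time polynomial in the full table size $m$. They also use the adversary's power to remove samples.

\subsection{Related Work}

\paragraph{Robust Learning of Graphical Models.}
Efficient estimators with dimension-independent error originate in~\cite{DKK16}; see also~\cite{LRV16}. They were extended to Bayesian networks in~\cite{CDKS18,CL21} and to Ising models in~\cite{DKSS21}. Diakonikolas, Kane, and Sun~\cite{DKS22} proved SQ lower bounds of $\Omega(\eps\sqrt{\log(1/\eps)})$ for product distributions and $\Omega(\eps\log(1/\eps))$ for high-temperature Ising models. These bounds vanish with $\eps$, while ours tend to one.

\paragraph{Misspecified Autoregressive Models.}
The closest lower bound is due to Rohatgi, Block, Huang, Krishnamurthy, and Foster~\cite{RBH25}. Under a cryptographic assumption, they rule out approximation factor $2^{(\log T)^{1-\Omega(1)}}$ for log-linear models of sequences of length $T$. Their model comes with an arbitrary feature map and an external distribution of contexts. Here the features are the parents themselves, and the same weak network must generate them. We share with their work the idea of spreading one label over many weakly biased variables. Theorem~\ref{thm:sq} also uses Daniely's idea~\cite{Dan16} of replacing a parity by a low-degree polynomial that equals it on most inputs.

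\paragraph{Worst-Case Hardness.}
It is NP-hard to satisfy many equations of an almost satisfiable linear system~\cite{ABSS97,GR09}. Small-set expansion gives barriers to robust subspace recovery~\cite{HM13} and to improving robust mean estimation~\cite{HL19}. In these problems the data are not required to come from a parametric family. Our starting point is the passage from PCPs to covering problems used by Dinur and Safra~\cite{DS04}. Our simulation of polynomials is related to the representation of parities by hidden units of Boltzmann machines~\cite{BKMM18,GKK20}.

\paragraph{Organization.}
Section~\ref{sec:prelim} collects the tools we use, and Section~\ref{sec:overview} outlines the reduction. Section~\ref{sec:sim} shows how small weights simulate polynomials. Section~\ref{sec:main} proves the main theorem, and Section~\ref{sec:alg} proves Theorem~\ref{thm:alg}. The proof of Theorem~\ref{thm:sq} is in Appendix~\ref{app:sq}.

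\section{Preliminaries}\label{sec:prelim}

\paragraph{Notations.}
For $A\subseteq[b]$ and $z\in\{\pm1\}^b$, let $\chi_A(z)=\prod_{i\in A}z_i$. For $\phi=\sum_A\hat\phi(A)\chi_A$, let $\|\hat\phi\|_1=\sum_A|\hat\phi(A)|$. This norm is submultiplicative and is at most $2^{b/2}\max|\phi|$. A graph is layered if every edge joins one layer to the next. An SQ with tolerance $\zeta$ returns the mean of a $[-1,1]$-valued function up to an adversarial error of $\zeta$~\cite{Kea98}.

\paragraph{Fields.}
Let $A$ be any distribution on $\{\pm1\}^d$ with full support. The \emph{field} of node $i$ is the function $F_i^A$ of $X_{<i}$ defined by $\E_A[X_i\mid X_{<i}]=\tanh F_i^A$. In a logistic network, each field is an affine function of the parents.

\subsection{Total Variation Distance and Fields}

\begin{lemma}\label{lem:fields}
\begin{itemize}
\item[(i)] For distributions $A,B$ with full support, $\dtv(A,B)^2\le\frac14\sum_i\E_A[(F_i^A-F_i^B)^2]$.
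\item[(ii)] Let $p,p'$ be distributions on $\{\pm1\}$ with fields $u,u'$. If $|u|\le1/2$ and $|u-u'|\ge\Delta$ for some $\Delta\in(0,1/2]$, then $\sum_y\sqrt{p(y)p'(y)}\le e^{-\Delta^2/50}$.
\end{itemize}
\end{lemma}

\begin{proof}
The KL divergence between signs with fields $u$ and $u'$ is a Bregman divergence of $\ln\cosh$, whose second derivative is at most $1$. It is therefore at most $(u-u')^2/2$. The chain rule and Pinsker's inequality give (i). For (ii), we have $\tanh'\ge0.4$ on $[-1,1]$, so $\dtv(p,p')\ge\Delta/5$. Now use $\sum_y\sqrt{p(y)p'(y)}\le\sqrt{1-\dtv(p,p')^2}$.
\end{proof}

\subsection{Anti-Concentration}

We use the following special case of the Kolmogorov--Rogozin inequality.

\begin{lemma}[\cite{Rog61}]\label{lem:kr}
Let $C_j\in\{\pm1\}$ be independent with $|\E C_j|\le1/2$. For all real $W_j$ and $x$, and all $\Delta>0$,
\[
\Pr\Bigl[\Bigl|\sum_jW_jC_j-x\Bigr|\le\Delta\Bigr]\le O(1)\cdot\Bigl(\sum_j\min\{W_j^2/\Delta^2,1\}\Bigr)^{-1/2}.
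\]
\end{lemma}

\subsection{PCPs and a Selection Problem}\label{sec:pcp}

\begin{lemma}[{\cite{DFK11}; see \cite[Theorem 1.5]{DHK15}}]\label{lem:pcp}
Fix $\gamma\in(0,1)$. SAT instances of size $n_0$ have a PCP verifier with $O(\log n_0)$ random bits, $q=O(1/\gamma)$ queries, perfect completeness, soundness error $\delta=2^{-(\log n_0)^{1-\gamma}}$, and an alphabet $\Sigma$ of size $\poly(1/\delta)$.
\end{lemma}

The Sliding Scale Conjecture implies the same statement with $\delta=1/n_0$ and $q=O(1)$. In either case, let $g=\delta^{-1/q}$. By adding unused symbols, we may assume $|\Sigma|\ge g$.

Let $\mathcal U$ be the set of pairs $(v,s)$, where $v$ is a position of the proof and $s\in\Sigma$. We call each random string $e$ of the verifier a \emph{constraint}. An \emph{option} of $e$ is an accepted assignment to the positions it queries. Let $O_e$ be the set of options of $e$, where options of different constraints are regarded as distinct. We may assume $O_e\ne\emptyset$, as otherwise the formula is unsatisfiable. An option $o$ determines a set $T_o\subseteq\mathcal U$ of at most $q$ pairs.

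Let $\mu$ be the distribution on $\mathcal U$ in which $v$ is a random query of a random constraint and $s$ is uniform. A \emph{selection} picks one option $o_e\in O_e$ for every $e$. Its \emph{weight} is $\mu(\bigcup_eT_{o_e})$.

\begin{lemma}\label{lem:selection}
If the formula is satisfiable, some selection has weight at most $1/|\Sigma|$. Otherwise, every selection has weight at least $g/|\Sigma|$.
\end{lemma}

\begin{proof}
In the first case, select the options that agree with a valid proof. In the second case, let $A=\bigcup_eT_{o_e}$ and $A_v=\{s:(v,s)\in A\}$. Let $\ell_e$ be the average of $|A_v|$ over the queries of $e$, so that $\E_e\ell_e=|\Sigma|\mu(A)$. Fill each queried position $v$ with an independent uniform element of $A_v$. By the AM--GM inequality, $e$ accepts with probability at least $\ell_e^{-q}$. Jensen's inequality gives $\delta\ge(|\Sigma|\mu(A))^{-q}$.
\end{proof}

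\subsection{Robust Mean Estimation}

\begin{lemma}[\cite{DHL19}]\label{lem:mean}
Let $G$ be a set of $N$ vectors in $\R^p$ with $\frac1N\sum_{x\in G}xx^\top\preceq\sigma^2I$, and let $\eps$ be below a universal constant. Given $\sigma$, $\eps$, and a copy of $G$ in which $\eps N$ vectors were changed, one can estimate the mean of $G$ within $\ell_2$-error $O(\sigma\sqrt\eps)$, with high probability, in time $\tilde O(Np)$.
\end{lemma}

This is a special case of the version stated in~\cite{CL21}, since $G/\sigma$ is $(\eps,O(\sqrt\eps),O(1))$-stable with respect to its own mean.

\section{Overview of Our Approach}\label{sec:overview}

From a selection instance we build a graph $H$ and an explicit distribution $M$. If there is a light selection, then $M$ is close to a logistic network, so its samples are a legal corrupted input. If all selections are heavy, then $M$ is almost disjoint from every logistic network. A robust learner would distinguish these cases.

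The roots of $H$ encode a random \emph{record} $z$, which contains a target value $\tau(z)$ and a random subset of $\mathcal U$. Every option $o$ supplies a feature $\psi_o(z)$. This feature equals the target unless the random subset meets $T_o$, in which case it is fresh noise. Every constraint $e$ has a large group of leaves. Their fields should be proportional to $\tau(z)$, but they see only the features of the options in $O_e$.

A leaf can copy one feature, and it then fails exactly where that feature is noisy. The groups are so large that the failure of a single group makes the entire sample atypical. The error is therefore governed by the \emph{union} of the sets $T_o$ that the groups choose. This is how total variation distance couples nodes that the likelihood treats separately.

Two obstacles stand in the way of this plan.

\paragraph{Computing with Small Weights.}
The features are arbitrary functions of $z$, but a node of small width is nearly linear. We extract monomials from the small nonlinear terms of $\tanh$, and remove the sampling noise by averaging many copies. A monomial of degree $r$ is attenuated by a factor $2^{O(r)}$ for fixed $\lambda$. This is affordable because $z$ has only $O(\log n_0)$ bits.

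\begin{lemma}\label{lem:sim}
Let $\lambda\in(0,1]$, and let $r\le b$ and $R$ be positive integers. There is an explicit two-layer logistic network of width $\lambda$, with $b$ uniform roots $z$ and a vector $Y$ of at most $2R\sum_{j\le r}\binom bj2^j$ further nodes, that has the following property. For every $\phi:\{\pm1\}^b\to\R$ of degree at most $r$ with $\|\hat\phi\|_1\le(\lambda/16)^{r+2}$, there is a vector $W$ such that
\[
\|W\|_1\le\lambda\qquad\text{and}\qquad\E\bigl[(\inner{W,Y}-\phi(z))^2\mid z\bigr]\le1/R\quad\text{for all }z.
\]
\end{lemma}

We prove Lemma~\ref{lem:sim} in Section~\ref{sec:sim}. This step uses the direction of the edges. The width bounds the total weight entering a node but not the total weight leaving it, so a weak signal can be copied as often as we need.

\paragraph{Ruling Out Combinations of Options.}
The learner need not copy one feature. It may combine all of them, with huge weights of both signs, and it may treat each leaf differently. We show that every affine function still commits to one option $o$: it misses the target on almost all samples where $\psi_o$ is noisy (Lemma~\ref{lem:commit}). The most popular option in each group then forms a selection, whose weight bounds the error from below.

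\section{Simulating Polynomials with Small Weights}\label{sec:sim}

In this section, we prove Lemma~\ref{lem:sim}. We first bound the top Fourier coefficient of a single node.

\begin{lemma}\label{lem:top}
Let $\lambda\in(0,1]$, let $j$ be odd, and let $\sigma\in\{\pm1\}^j$ be uniform. Then
\[
a_j=\E_\sigma\Bigl[\sigma_1\cdots\sigma_j\tanh\Bigl(\frac\lambda j\sum_i\sigma_i\Bigr)\Bigr]\qquad\text{satisfies}\qquad|a_j|\ge\frac12\Bigl(\frac\lambda{16}\Bigr)^j.
\]
\end{lemma}

\begin{proof}
We use the classical formula $\tanh x=\int_0^\infty\sin(\omega x)\,w(\omega)\,d\omega$, where $w(\omega)=1/\sinh(\pi\omega/2)$. For odd $j$ we have $\E_\sigma[\sigma_1\cdots\sigma_j\sin(x\sum_i\sigma_i)]=(-1)^{(j-1)/2}\sin^jx$. Hence
\[
(-1)^{(j-1)/2}a_j=\int_0^\infty\sin^j(\omega\lambda/j)\,w(\omega)\,d\omega.
\]
Let $p=\pi j/\lambda$. A shift of $\omega$ by $p$ changes the sign of the first factor, and $w(\omega+p)\le e^{-\pi p/2}w(\omega)\le w(\omega)/2$. Summing the alternating series over shifts shows that the integral is at least $\frac12\int_0^p\sin^j(\omega\lambda/j)\,w(\omega)\,d\omega$.

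This integrand is nonnegative. On $[j/2,j]$ we have $\sin(\omega\lambda/j)\ge\lambda/\pi$ and $w(\omega)\ge2e^{-\pi j/2}$. Therefore $|a_j|\ge\frac j2\bigl(\lambda/(\pi e^{\pi/2})\bigr)^j$, and $\pi e^{\pi/2}<16$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sim}]
Set $z_0=1$. For $A\subseteq[b]$ with $|A|\le r$, let $A'$ be whichever of $A$ and $A\cup\{0\}$ has odd size, and let $j=|A'|\le r+1$. For every $\sigma\in\{\pm1\}^{A'}$, create $R$ nodes with field $\frac\lambda j\sum_{i\in A'}\sigma_iz_i$. This network has width $\lambda$ and the stated size. The substitution $\sigma_i\mapsto\sigma_iz_i$ gives
\[
\chi_A(z)=\frac1{a_j}\,\E_\sigma\Bigl[\prod_{i\in A'}\sigma_i\cdot\tanh\Bigl(\frac\lambda j\sum_{i\in A'}\sigma_iz_i\Bigr)\Bigr].
\]
Thus $\phi$ is a linear combination of the conditional means of the new nodes. By Lemma~\ref{lem:top}, its coefficients $c_{A,\sigma}$ satisfy $\sum|c_{A,\sigma}|\le2(16/\lambda)^{r+1}\|\hat\phi\|_1\le\lambda$.

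Give weight $c_{A,\sigma}/R$ to each of the $R$ corresponding nodes. Given $z$, the nodes are independent, so $\inner{W,Y}$ has mean $\phi(z)$ and variance at most $\sum c_{A,\sigma}^2/R\le1/R$.
\end{proof}

\section{Hardness of Robustly Learning Logistic Networks}\label{sec:main}

We now state the main result formally, give the reduction (Algorithm~\ref{alg:red}), and analyze it.

\begin{theorem}\label{thm:main}
Fix $\lambda\in(0,1]$ and $\gamma\in(0,1)$, and let $\eps=2^{-(\log d)^{1-\gamma}}$. Suppose a randomized algorithm $\mathcal A$ takes a four-layer graph $H$ on $d$ nodes and an $\eps$-corrupted set of $\poly(d)$ samples from a logistic network $P$ of width $\lambda$ on $H$. Suppose that it runs in time $\poly(d)$ and, with probability at least $2/3$, outputs a logistic network $Q$ on $H$ with $\dtv(P,Q)\le1-\eps$. Then $\mathsf{NP}\subseteq\mathsf{BPP}$.

Under the Sliding Scale Conjecture, the same holds with $\eps=d^{-a}$ for some $a=a(\lambda)>0$.
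\end{theorem}

We may assume that $\lambda$ is rational. Take the selection instance of Section~\ref{sec:pcp}. Let $n=\poly(n_0)$ be an integer that bounds $n_0$, $|\mathcal U|$, and the total number of options. In particular, $g\le n$ and there are at most $n$ constraints. Throughout, $n_0$ is sufficiently large. Choose $b$ with $n^6\le2^b<2n^6$, and set
\begin{gather*}
\eta=n^{-2},\qquad t=\lceil|\Sigma|/\sqrt g\,\rceil,\qquad\kappa=(\lambda/32)^{b+2},\qquad\Delta=\lambda\kappa\eta^4/2,\\
L=\lceil100n^2/\Delta^2\rceil,\qquad R=nL/\eta^2,\qquad R'=nR/\eta^2.
\end{gather*}
These quantities and their inverses are polynomially bounded in $n$, and $\kappa\le\eta^3$.

\paragraph{Records.}
Let $\Gamma$ be the set of multiples of $\eta^2$ in $[-1,1]$. A random record is drawn as follows. Draw $t$ independent points from $\mu$, and say that the record \emph{hits} an option $o$ if one of them lies in $T_o$. Draw $\tau$ uniformly from $\Gamma$. For each option $o$, let $\psi_o$ be an independent uniform element of $\Gamma$ if $o$ is hit, and let $\psi_o=\tau$ otherwise.

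The reduction draws one independent record for every $z\in\{\pm1\}^b$ and then fixes them. We write $\tau(z)$ and $\psi_o(z)$ for the values in record $z$.

\paragraph{The Graph $H$ and the Distribution $M$.}
The four layers, and their distribution under $M$, are as follows.
\begin{itemize}
\item Layers 1 and 2 are the network $(z,Y)$ of Lemma~\ref{lem:sim}, with $r=b$ and with $R'$ copies.
\item Layer 3 has $R$ nodes for every option $o$, called the copies of $o$. Their parents are all nodes of layer 2. Given layers 1 and 2, the nodes of layer 3 are independent, and each copy of $o$ has mean $\kappa\psi_o(z)$.
\item Layer 4 has a group of $L$ leaves for every constraint $e$. Their parents are the copies of the options in $O_e$. Given the first three layers, all leaves are independent with field $\lambda\kappa\tau(z)$.
\end{itemize}
The graph has $d=\poly(n)$ nodes. The distribution $M$ is not itself a network on $H$, because its last two layers read $z$ directly.

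\begin{algorithm}[ht]
\caption{Deciding SAT with a Robust Learner}\label{alg:red}
\SetKwInOut{Input}{Input}
\Input{A formula of size $n_0$, and the learner $\mathcal A$.}
Build the selection instance, draw the records, and construct $H$ and $M$\;
Run $\mathcal A$ on $H$ and independent samples from $M$\;
Reject unless $\mathcal A$ returns a logistic network $Q$ on $H$ within its time bound\;
By sampling, estimate $1-\dtv(M,Q)=\E_{X\sim M}\min\{1,Q(X)/M(X)\}$ within $\eps/4$\;
Accept if and only if the estimate is at least $\eps/2$\;
\end{algorithm}

The analysis has four steps. Lemma~\ref{lem:records} states what we need from the records, and Lemma~\ref{lem:complete} handles satisfiable formulas. Lemma~\ref{lem:commit} assigns an option to every leaf of a hypothesis, and Lemma~\ref{lem:sound} uses these options to handle unsatisfiable formulas.

\begin{lemma}[Records]\label{lem:records}
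With probability $1-o(1)$ over the records, the following hold for uniform $z$.
\begin{itemize}
\item[(i)] For every selection of weight $\omega$, the probability that $z$ hits none of its options is within $\eta$ of $(1-\omega)^t$.
\item[(ii)] For every constraint $e$ and every $w\in\R^{O_e}$, there is $o\in O_e$ such that, for all $h\in\R$,
\[
\Pr_z\Bigl[z\text{ hits }o\ \text{ and }\ \Bigl|h+\sum_{o'\in O_e}w_{o'}\psi_{o'}(z)-\tau(z)\Bigr|\le\eta^2\Bigr]\le2\eta.
\]
\end{itemize}
\end{lemma}

\begin{proof}
First consider a fresh random record. The probability in (i) is then exactly $(1-\omega)^t$.

For (ii), let $o$ maximize $|w_o|$. Condition on the $t$ points, and assume that they hit $o$. If $|w_o|\ge1/(2n)$, the expression is affine in the independent variable $\psi_o$, with slope $w_o$. Otherwise it is affine in $\tau$, with slope $-1+\sum_{o'\text{ not hit}}w_{o'}$, whose absolute value is at least $1/2$. In both cases, after we fix the remaining variables, the event confines a uniform element of $\Gamma$ to an interval of length $4n\eta^2$. This has probability at most $3n\eta^2\le\eta$.

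It remains to pass to the $2^b$ sampled records. There are at most $2^n$ events in (i), since each is determined by a subset of $\mathcal U$. For each $o$, the events in (ii) are intersections of a fixed event with two halfspaces in dimension at most $n+1$. All the events together therefore form a class of VC dimension $O(n)$. By the Vapnik--Chervonenkis inequality, with probability $1-o(1)$ every empirical frequency is within $O(\sqrt{n\log n/2^b})\le\eta$ of its expectation.
\end{proof}

In the next three lemmas, we assume that the conclusions of Lemma~\ref{lem:records} hold.

\begin{lemma}[Completeness]\label{lem:complete}
If the formula is satisfiable, there is a logistic network $P$ of width $\lambda$ on $H$ with $\dtv(M,P)\le3/\sqrt g$.
\end{lemma}

\begin{proof}
Fix a selection $(o_e)$ of weight at most $1/|\Sigma|$. Let $M'$ be defined like $M$, except that the leaves of $e$ have field $\lambda\kappa\psi_{o_e}(z)$. The two distributions agree given any $z$ that hits no selected option. By Lemma~\ref{lem:records}(i) and $|\Sigma|\ge g$,
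\[
\dtv(M,M')\le t/|\Sigma|+\eta\le2/\sqrt g+\eta.
\]

Let $P$ agree with $M'$ on the first two layers. Under $M'$, a copy of $o$ has field $\phi_o(z)=\tanh^{-1}(\kappa\psi_o(z))$. Since $|\phi_o|\le2\kappa$, we have $\|\hat\phi_o\|_1\le2^{b/2+1}\kappa\le(\lambda/16)^{b+2}$. In $P$, give this copy the weights that Lemma~\ref{lem:sim} provides for $\phi_o$. Its fields under $M'$ and $P$ then differ by at most $1/R'$ in mean square.

Give each leaf of $e$ weight $\lambda/R$ on every copy of $o_e$, and zero weight elsewhere. Under $M'$ and given $z$, this field has mean $\lambda\kappa\psi_{o_e}(z)$ and variance at most $1/R$.

The network $P$ has width $\lambda$. There are at most $nR$ copies and $nL$ leaves, so Lemma~\ref{lem:fields}(i) gives
\[
\dtv(M',P)^2\le\frac14\Bigl(\frac{nR}{R'}+\frac{nL}{R}\Bigr)\le\eta^2.
\]
The claim follows because $2\eta\le1/\sqrt g$.
\end{proof}

The next lemma transfers Lemma~\ref{lem:records}(ii) from the features to their noisy copies. It places no bound on the weights.

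\begin{lemma}[Commitment]\label{lem:commit}
Let $F$ be any affine function of the copies of the options in $O_e$. There is an option $o\in O_e$ such that
\[
\Pr_M\bigl[z\text{ hits }o\ \text{ and }\ |F-\lambda\kappa\tau(z)|\le\Delta\bigr]=O(\eta),
\]
where the implied constant is universal.
\end{lemma}

\begin{proof}
Write $F=W_0+\sum_jW_jC_j$. Given $z$, the copies $C_j$ are independent and satisfy $|\E[C_j\mid z]|\le\kappa$. If $\sum_j\min\{W_j^2/\Delta^2,1\}\ge\eta^{-2}$, then Lemma~\ref{lem:kr} bounds the probability by $O(\eta)$ for each $z$, and any option works.

Otherwise, the set $B=\{j:|W_j|>\Delta\}$ has at most $\eta^{-2}$ elements, and $\sum_{j\notin B}W_j^2\le\Delta^2\eta^{-2}$. We treat the two parts of the sum separately.

Given $z$, couple $(C_j)_{j\in B}$ with independent fair signs $(\tilde C_j)_{j\in B}$, so that the two vectors differ with probability at most $\kappa|B|\le\eta$. The vector $\tilde C$ is uniform for every $z$, and so it is independent of $z$.

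For $o'\in O_e$, let $\lambda w_{o'}$ be the sum of the weights $W_j$ with $j\notin B$ on the copies of $o'$. Given $z$, the sum $\sum_{j\notin B}W_jC_j$ has mean $\lambda\kappa\sum_{o'}w_{o'}\psi_{o'}(z)$ and variance at most $\Delta^2\eta^{-2}$. By Chebyshev's inequality, it is within $\Delta\eta^{-2}$ of this mean except with probability $\eta^2$.

Outside these two exceptional events, $|F-\lambda\kappa\tau(z)|\le\Delta$ implies
\[
\Bigl|h+\sum_{o'}w_{o'}\psi_{o'}(z)-\tau(z)\Bigr|\le\frac{2\Delta\eta^{-2}}{\lambda\kappa}=\eta^2,
\qquad\text{where}\quad h=\frac{W_0+\sum_{j\in B}W_j\tilde C_j}{\lambda\kappa}.
\]
Let $o$ be the option that Lemma~\ref{lem:records}(ii) assigns to $w$. This option does not depend on $h$, and $h$ is independent of $z$. The total probability is therefore at most $2\eta+\eta+\eta^2$.
\end{proof}

\begin{lemma}[Soundness]\label{lem:sound}
If the formula is unsatisfiable, every logistic network $Q$ on $H$ satisfies $\dtv(M,Q)\ge1-3/\sqrt g$.
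\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:commit} to the field of each leaf of $Q$. For every constraint $e$, some option $o_e$ is assigned to a set $I_e$ of at least $L/n$ leaves of its group. By Lemma~\ref{lem:selection}, the selection $(o_e)$ has weight at least $g/|\Sigma|$. By Lemma~\ref{lem:records}(i), $z$ hits some $o_e$ except with probability $e^{-\sqrt g}+\eta$.

Let $u$ denote the values of the first three layers. Call a leaf \emph{accurate} at $u$ if its field under $Q$ is within $\Delta$ of $\lambda\kappa\tau(z)$. For each $e$, Lemma~\ref{lem:commit} and Markov's inequality give
\[
\Pr_M[z\text{ hits }o_e\text{ and at least half of }I_e\text{ is accurate}]=O(\eta).
\]
Let $\mathcal G$ be the set of $u$ at which at least $L/(2n)$ leaves are inaccurate. A union bound over the constraints shows that $\Pr_M[u\notin\mathcal G]\le e^{-\sqrt g}+O(n\eta)$.

Given $u$, the leaves $y$ are independent under both $M$ and $Q$. For $u\in\mathcal G$, Lemma~\ref{lem:fields}(ii) therefore yields
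\[
\sum_y\sqrt{M(y\mid u)Q(y\mid u)}\le\exp\Bigl(-\frac L{2n}\cdot\frac{\Delta^2}{50}\Bigr)\le e^{-n}.
\]
We bound $\min\{M,Q\}$ by $M$ outside $\mathcal G$ and by $\sqrt{MQ}$ inside it. This gives
\[
1-\dtv(M,Q)\le\Pr_M[u\notin\mathcal G]+e^{-n}\sum_u\sqrt{M(u)Q(u)}\le e^{-\sqrt g}+O(1/n)\le3/\sqrt g.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Apply Lemma~\ref{lem:pcp} with $\gamma/2$ in place of $\gamma$. Then $\log g=\Omega((\log n_0)^{1-\gamma/2})$ and $\log d=O(\log n_0)$, so $3/\sqrt g\le\eps/20$ for large $n_0$. Under the Sliding Scale Conjecture, $g=n_0^{\Omega(1)}$, and the same inequality holds for $\eps=d^{-a}$ with a small constant $a$.

Algorithm~\ref{alg:red} runs in polynomial time. Indeed, we can sample from $M$ and evaluate $\ln M(x)$ and $\ln Q(x)$ with exponentially small error, and $n/\eps^2$ samples suffice for the estimate. With probability $1-o(1)$, the estimate is accurate and Lemma~\ref{lem:records} holds. We assume both.

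If the formula is unsatisfiable, Lemma~\ref{lem:sound} gives $1-\dtv(M,Q)\le\eps/20$, and the algorithm rejects.

Suppose the formula is satisfiable, and let $P$ be the network from Lemma~\ref{lem:complete}. Couple each of $N$ samples from $P$ optimally with a sample from $M$. By Markov's inequality, at most $\eps N$ pairs differ with probability at least $19/20$. Consider the adversary who makes these replacements whenever its budget allows. Its output is within total variation distance $1/20$ of $N$ independent samples from $M$. Hence, with probability at least $2/3-1/20$, the learner returns $Q$ with $\dtv(P,Q)\le1-\eps$. In that case $1-\dtv(M,Q)\ge19\eps/20$, and the algorithm accepts.

Satisfiable formulas are accepted with probability at least $3/5$, and unsatisfiable ones with probability $o(1)$. Thus $\mathrm{SAT}\in\mathsf{BPP}$.
\end{proof}

\section{Robust Learning with Polynomial Dependence on the In-Degree}\label{sec:alg}

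In this section, we prove Theorem~\ref{thm:alg}. Following~\cite{CL21}, we expand each sample around the current guess, robustly estimate the mean of the expanded vectors, and update the guess. The update is a step of robust gradient descent~\cite{PSBR20}.

Let $K=k+1$. Let $U_i$ consist of the constant $1$ followed by the parents of node $i$, so that $\|U_i\|_2^2\le K$. Write the field of node $i$ as $\inner{\theta_i,U_i}$. Let $\Theta$ be the convex set of parameters of width $1/3$, and let $\theta^\star\in\Theta$ be the parameters of $P$. The expansion $f(X,\theta)$ has blocks
\[
f(X,\theta)_i=\bigl(X_i-\tanh\inner{\theta_i,U_i}\bigr)U_i.
\]
The following lemma replaces the lower bound on the probability of a parental configuration.

\begin{lemma}\label{lem:eig}
For every $i$, we have $\E_P[U_iU_i^\top]\succeq I/(25K)$.
\end{lemma}

\begin{proof}
Let $\xi_j=X_j-\E[X_j\mid X_{<j}]$. These variables have mean zero, are uncorrelated, and have variance in $[8/9,1]$. We have $\E[X_l\xi_j]=0$ for $l<j$, and $\E[X_j\xi_j]\ge8/9$.

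For $l>j$, fix $X_{<j}$. Run the network from $X_j=1$ and from $X_j=-1$, coupling each later node optimally. Let $p_l$ be the probability that the two runs differ at node $l$. Then $|\E[X_l\xi_j\mid X_{<j}]|\le p_l$. Since $\tanh$ is $1$-Lipschitz, $p_l\le\sum_s|W_{ls}|p_s$. It follows that $p_l$ is at most the $(l,j)$ entry of $\sum_{r\ge1}|W|^r$, where $|W|$ is the matrix of absolute weights. This matrix has row sums at most $1/2$, so $\sum_{j<l}|\E[X_l\xi_j]|\le1/2$.

Now let $Z=v_0+\sum_{l\in\mathrm{Parents}(i)}v_lX_l$, and write $S=\sum_{l\ne0}|v_l|$ and $\beta=\sqrt{\E Z^2}$. By the above and the Cauchy--Schwarz inequality,
\[
\Bigl(\frac89-\frac12\Bigr)S\le\E\Bigl[Z\sum_{j\in\mathrm{Parents}(i)}\mathrm{sign}(v_j)\,\xi_j\Bigr]\le\beta\sqrt k.
\]
So $S\le3\beta\sqrt k$. Since $|\E X_l|\le1/3$, we also have $|v_0|\le\beta+S/3$. Therefore $\|v\|_2\le|v_0|+S\le5\beta\sqrt K$.
\end{proof}

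\begin{proof}[Proof of Theorem~\ref{thm:alg}]
We may assume that $\eps\le c_0K^{-4}$ for a small constant $c_0$, since otherwise the error bound is trivial. Let $\hat\E$ denote the average over the samples before corruption. With probability at least $19/20$,
\[
\hat\E[f(X,\theta^\star)f(X,\theta^\star)^\top]\preceq2KI,\qquad
\hat\E[U_iU_i^\top]\succeq\frac I{50K}\ \text{ for all }i,\qquad
\|\hat\E f(X,\theta^\star)\|_2\le\sqrt{\eps K}.
\]
To see this, note that the blocks of $f(X,\theta^\star)$ are martingale differences. So this vector has mean zero, and its covariance is block diagonal, with norm at most $K$ and trace at most $dK$. The third bound follows from Markov's inequality. The first two follow from the matrix Chernoff bound~\cite{Tro12}, using $\|f\|_2^2\le4dK$, Lemma~\ref{lem:eig}, and $N=\Omega((d+K^2)\log d)$.

The function $-\hat\E f(X,\theta)$ is the gradient of the average negative log-likelihood. Its Jacobian is block diagonal with blocks $\hat\E[(1-\tanh^2\inner{\theta_i,U_i})U_iU_i^\top]$. On $\Theta$, its eigenvalues lie in $[1/(60K),K]$.

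We maintain a guess $\theta\in\Theta$ and a bound $\rho\ge\|\theta-\theta^\star\|_2$, starting from $\theta=0$ and $\rho=\sqrt d$. Every sample satisfies $\|f(X,\theta)-f(X,\theta^\star)\|_2\le K\rho$. So Lemma~\ref{lem:mean} applies to the vectors $f(X,\theta)$ with $\sigma=2\sqrt K+2K\rho$. Let $\nu$ be its output, and let $\theta^+$ be the Euclidean projection of $\theta+\nu/K$ onto $\Theta$. Projection does not increase the distance to $\theta^\star$, and so
\[
\|\theta^+-\theta^\star\|_2\le\Bigl(1-\frac1{60K^2}\Bigr)\rho+\frac{\sqrt{\eps K}+O(\sigma\sqrt\eps)}K\le\Bigl(1-\frac1{120K^2}\Bigr)\rho+O\bigl(\sqrt{\eps/K}\bigr).
\]
The last step uses $\eps\le c_0K^{-4}$. We take the right-hand side as the new value of $\rho$.

After $O(K^2\log(d/\eps))$ iterations, $\rho=O(K^{3/2}\sqrt\eps)$. Let $Q$ be the network with the final parameters. Lemma~\ref{lem:fields}(i) gives $\dtv(P,Q)\le\sqrt K\rho/2=O(K^2\sqrt\eps)$. Each iteration takes time $\tilde O(NdK)$, and all calls to the mean estimator succeed with high probability.
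\end{proof}

\appendix

\section{Proof of Theorem~\ref{thm:sq}}\label{app:sq}

We combine Lemma~\ref{lem:sim} with the following version of the interpolation used in~\cite{Dan16}.

\begin{lemma}\label{lem:interp}
For $1\le r\le b$ and $A\subseteq[b]$, there is a polynomial $p_A$ of degree at most $r$ with $\|\hat p_A\|_1\le(2eb/r)^r$ and $\Pr_z[p_A(z)\ne\chi_A(z)]\le2e^{-r^2/(2b)}$.
\end{lemma}

\begin{proof}
Let $u=\sum_{i\in A}(1-z_i)/2$ and $u_0=\lceil(|A|-r)/2\rceil$. Define
\[
p_A=(-1)^{u_0}\sum_{j=0}^r(-2)^j\binom{u-u_0}j.
\]
By the binomial theorem, $p_A=(-1)^u=\chi_A$ whenever $0\le u-u_0\le r$. This holds if $|u-|A|/2|\le r/2$, so Hoeffding's inequality gives the probability bound. For $0\le i<r$, the Fourier coefficients of $u-u_0-i$ have total absolute value at most $r/2+b/2\le b$. Hence $\|\hat p_A\|_1\le\sum_{j\le r}(2b)^j/j!\le(2eb/r)^r$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sq}]
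Fix a small constant $\beta>0$ and let $b\to\infty$. Set
\[
r=\lceil\beta b\rceil,\qquad\ell=\lfloor\beta^2b/8\rfloor,\qquad\kappa=(\lambda/16)^{r+2}(2eb/r)^{-r}.
\]
Let $L$ be the least odd integer above $32\ell/\kappa^2$. The first two layers are those of Lemma~\ref{lem:sim} with $R=\ell L2^{6\ell}$. The third layer has $\ell$ groups of $L$ leaves, each with all of layer 2 as parents. Then $\log d=O_\lambda(\beta\log(1/\beta)\,b)$. Choose $\beta$ so that $d^{3D}2^{\ell-b}=o(1)$. Then choose $a>0$ so that $\eps=d^{-a}\ge2^{-\ell/4}$.

For $s=(A_1,\dots,A_\ell)$, let $M_s$ be the distribution in which the leaves of group $j$ have field $\kappa\chi_{A_j}(z)$. By Lemma~\ref{lem:interp}, changing these fields to $\kappa p_{A_j}(z)$ moves the distribution by at most $2\ell e^{-4\ell}$. By Lemmas~\ref{lem:sim} and~\ref{lem:fields}(i), the result is within $2^{-3\ell}$ of a logistic network $P_s$ of width $\lambda$. Thus $\dtv(M_s,P_s)\le2^{-\ell}\le\eps$.

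Choose $s$ uniformly. Given a query, let $G(z,y)\in[-1,1]$ be its expectation when the roots equal $z$ and group $j$ has field $\kappa y_j$, for $y\in\{\pm1\}^\ell$. The expectation of the query under $M_s$ is
\[
\sum_{J\subseteq[\ell]}\hat G\Bigl(\bigoplus_{j\in J}A_j,\ J\Bigr),
\]
where $\oplus$ denotes symmetric difference. For $J\ne\emptyset$, the first argument is a uniform subset of $[b]$. By Cauchy--Schwarz and Parseval, this expectation differs from $\hat G(\emptyset,\emptyset)$ by at most $2^{\ell-b}$ in mean square over $s$.

Let the oracle answer $\hat G(\emptyset,\emptyset)$ whenever this is valid. Let $Q$ be the output of the algorithm when all its queries are answered in this way, so that $Q$ is independent of $s$. By Markov's inequality and a union bound, the actual output equals $Q$ except with probability $d^{3D}2^{\ell-b}=o(1)$.

Finally, let $\mathcal E_s$ be the event that $z\ne(1,\dots,1)$ and the majority of group $j$ equals $\chi_{A_j}(z)$ for every $j$. Since $\tanh\kappa\ge\kappa/2$, Hoeffding's inequality gives $M_s(\mathcal E_s)\ge1-2^{-b}-\ell e^{-4\ell}\ge1-2^{-\ell}$. On the other hand, a fixed point belongs to $\mathcal E_s$ with probability at most $2^{-\ell}$ over $s$. So $Q(\mathcal E_s)\le2^{-\ell/2}$ with probability $1-o(1)$, and in that case
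\[
\dtv(P_s,Q)\ge1-2\cdot2^{-\ell}-2^{-\ell/2}>1-\eps.
\]
Averaging over $s$ gives an input on which this happens with probability $1-o(1)$.
\end{proof}

\end{document}
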